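# Crystallographic Fourier Bases Without Tilings

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a crystallographic group tiles Euclidean space with a convex polytope, its invariant Laplace eigenfunctions provide an orthogonal basis for the $L_2$ space of the polytope. We ask whether such a basis forces a polytope to tile. For groups of shifts it does, by Lev and Matolcsi's proof of Fuglede's conjecture for convex bodies. We show that for general crystallographic groups it does not. In every dimension $n\ge 11$, there is a convex polytope with an orthogonal basis of crystallographic Fourier modes whose congruent copies cannot tile space in any way. Part of the geometry of tilings does survive: a convex body with such a basis is a polytope, is scissors congruent to a cube, and has mean dihedral angle at most $120^\circ$. In the opposite direction, every dimension $n\ge2$ contains a convex tile without such a basis.

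## 1 Introduction

Fourier series and repeating patterns tend to occur together. Copies of an interval fill the line, and the sines and cosines that repeat with these copies are an orthogonal basis for functions on the interval. The same is true of a regular hexagon, or of the unit cell of a crystal. Adams and Orbanz [1] extend this principle from shifts to all crystallographic groups. Whenever such a group tiles $\mathbb R^n$ with a convex polytope $\Pi$, invariant eigenfunctions of the Laplacian form an orthonormal basis of $L_2(\Pi)$.

Their proof relies on the tiling, which matches up pieces of $\partial\Pi$ so that the boundary terms in Green's identity cancel. We ask whether the tiling is necessary:

> *If crystallographic Fourier modes form an orthogonal basis on a convex body, must the body tile space?*

The answer is yes for shifts [11]. We show that it is no once rotations and reflections are admitted. The results are outlined next, and earlier work is discussed in Section 6.

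### 1.1 A non-technical overview

**A basis without a tiling.** Take a cube and attach half a cube to each facet. The result is a cross with short arms. In dimension 11, a Hadamard matrix of order 12 equips this cross with an orthogonal basis of plane waves. The cross is not convex, but it splits into 22 congruent convex pieces, one for each arm. Each piece is a box capped by a pyramid, and we call it an obelisk. A group of order 22 permutes both the obelisks and the waves, so symmetrizing the waves yields a basis on a single obelisk.

The obelisk does not tile. Its angles force any tiling to reassemble into crosses. The neighbors of one cross then divide the 55 pairs of coordinates into triangles, which is impossible since 55 is not divisible by 3.

**What a basis does imply.** At high frequencies, rotated copies of a plane wave barely interact. A basis of symmetrized waves can therefore be unfolded into a basis of vector-valued plane waves. From the latter we obtain a tiling in which copies of the body carry fractional weights, and a number of geometric restrictions. These exclude the ball, the regular tetrahedron, and all convex polygons with more than six sides.

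**A tiling without a basis.** The same restrictions exclude a convex pentagon that is known to tile the plane. Thus, both directions of the equivalence between bases and tilings fail.

## 2 Preliminaries: Fourier bases and tilings

A **convex body** is a compact convex set with non-empty interior. The **facets** and **ridges** of a polytope in $\mathbb R^n$ are its faces of dimension $n-1$ and $n-2$. Two sets **overlap** if their intersection has positive volume. A set **tiles** if $\mathbb R^n$ is a union of non-overlapping congruent copies of it. Mirror images are allowed, and the tiling need not be periodic or face-to-face. If the copies are the images under a crystallographic group $\mathbb G$, one for each element, the set is a **fundamental region** for $\mathbb G$.

Scalars are complex, and $w_\xi(x):=\exp(2\pi i\,\xi\cdot x)$ denotes a plane wave.

**Definition 1.** Let $H$ be a finite group of orthogonal matrices. An **$H$-wave** is a function
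$$e=\sum_{A\in H}c_A\,w_\xi\circ A\qquad\text{for some }\xi\in\mathbb R^n\text{ and }c\in\mathbb C^H .$$
A **Fourier basis** for a convex body $\Pi$, with **point group** $H$, is an orthogonal basis of $L_2(\Pi)$ consisting of restrictions of $H$-waves.

Every $H$-wave solves $-\Delta e=4\pi^2|\xi|^2e$ on all of $\mathbb R^n$. That property alone would say little about $\Pi$, since the Bessel eigenfunctions of a disk share it.

Now let $\mathbb G$ be crystallographic, with lattice of shifts $\mathbb G_t$ and group of linear parts $H$. For $\xi$ in the dual lattice of $\mathbb G_t$, the sum
$$e_\xi:=\sum_{\phi\in\mathbb G/\mathbb G_t}w_\xi\circ\phi$$
is a $\mathbb G$-invariant $H$-wave. We select one $\xi$ from each $H$-orbit, discard the sums that vanish, and call the rest the **Fourier modes** of $\mathbb G$. Since $\mathbb G$ permutes the waves on the torus $\mathbb R^n/\mathbb G_t$ up to phases, the modes are an orthogonal basis of the invariant functions on this torus. They are hence an explicit choice of the basis in [1].

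**Fact 2** ([1, Theorem 7]). *If a convex polytope $\Pi$ is a fundamental region for $\mathbb G$, the Fourier modes of $\mathbb G$ are a Fourier basis for $\Pi$.*

For shifts, there is a converse.

**Fact 3** (Lev and Matolcsi [11]). *A convex body has a Fourier basis with trivial point group if and only if it tiles by shifts.*

## 3 Bases without tilings: The obelisk

Our main result shows that Fact 2 has no such converse, even if arbitrary tilings are permitted.

**Theorem 4.** *For every $n\geq 11$, there are a convex polytope $\Pi\subset\mathbb R^n$ and a crystallographic group $\mathbb G$ such that a subset of the Fourier modes of $\mathbb G$ is an orthogonal basis of $L_2(\Pi)$, but $\Pi$ does not tile $\mathbb R^n$.*

### 3.1 The polytope and its basis

Index the coordinates of $\mathbb R^p$ by $\mathbb Z_p$, and write $b_j$ for the standard unit vectors. The **obelisk** and the **cross** are
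$$
\begin{aligned}
O_p&:=\{x \mid x_0\le 2,\text{ and }|x_j|\le\min(x_0,1)\text{ for all }j\neq0\},\\
X_p&:=\{x\in[-2,2]^p \mid |x_j|>1\text{ for at most one }j\}.
\end{aligned}
$$
The obelisk is a convex polytope with $4p-3$ facets. The cross consists of the **core** $Q=[-1,1]^p$ and $2p$ **arms**. Let $H$ be the group of order $2p$ generated by $x\mapsto-x$ and the cyclic shift of coordinates. Sorting the points of $X_p$ by the index and sign of a coordinate of largest modulus shows
$$X_p=\bigcup_{A\in H}AO_p\qquad\text{without overlaps.}\tag{1}$$

Suppose $p\equiv3 \pmod 4$ is prime. Let $C\subset\{0,1\}^p$ consist of the zero word and all cyclic shifts of the word that vanishes exactly at the non-zero squares of $\mathbb Z_p$. For $p=11$, that word is $10100011101$. By Paley's construction [14], any two of the $p+1$ words in $C$ differ in exactly $(p+1)/2$ places. Set
$$K:=\{k\in\mathbb Z^p\mid k\bmod 2\in C\}.$$

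**Proposition 5.** *Let $p\equiv 3\pmod 4$ be prime. As $k$ runs through representatives of the $H$-orbits in $K$, the functions*
$$e_{k/4}(x)=2\sum_{a\in\mathbb Z_p}\cos\Bigl(\frac\pi2\sum_{j\in\mathbb Z_p}k_j\,x_{j+a}\Bigr)$$
*form an orthogonal basis of $L_2(O_p)$. They are Fourier modes of $\mathbb G=4\mathbb Z^p\rtimes H$.*

*Proof.* 1° *A basis on the cross.* The waves $w_{k/4}$ have period 4 in each coordinate, so we may shift each arm $\{-2\le x_j\le-1\}$ by $4b_j$. That turns $X_p$ into the union of the $p+1$ cubes $Q$ and $Q+2b_j$, and identifies $L_2(X_p)$ with $L_2(Q)\otimes\mathbb C^{p+1}$. If $k\bmod 2=c$, the wave $w_{k/4}$ becomes
$$w_{k/4}|_Q\otimes h_c\qquad\text{where}\qquad h_c:=\bigl(1,(-1)^{c_0},\dots,(-1)^{c_{p-1}}\bigr).$$
The distances in $C$ make the vectors $h_c$ an orthogonal basis of $\mathbb C^{p+1}$. For each fixed $c$, the waves with $k\in c+2\mathbb Z^p$ are an orthogonal basis of $L_2(Q)$. The waves with $k\in K$ are therefore an orthogonal basis of $L_2(X_p)$.

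2° *Symmetrization.* Since $K$ is $H$-invariant, $H$ permutes this basis. The sums over its orbits are thus an orthogonal basis of the $H$-invariant functions in $L_2(X_p)$. By (1), restriction to $O_p$ maps these functions onto $L_2(O_p)$, and divides all inner products by $2p$. ∎

### 3.2 The obstruction to tiling

**Proposition 6.** *Let $p\equiv5\pmod 6$. Then $O_p$ does not tile $\mathbb R^p$. If $r\ge1$ and $L$ is sufficiently large, $O_p\times[0,L]^r$ does not tile $\mathbb R^{p+r}$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 4.* Both propositions apply to $p=11$. For $n=11+r$, choose $\Pi=O_{11}\times[0,L]^r$ with $L$ large, and extend the group by the shifts $L\mathbb Z^r$. The products of the functions in Proposition 5 with the usual Fourier basis of $[0,L]^r$ are Fourier modes of the extended group. They form an orthogonal basis of $L_2(\Pi)$. ∎

## 4 Necessary conditions: Weak tilings

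The next result describes what remains of Fact 3. It permits arbitrary frequencies and coefficients, and the point group need not be crystallographic. By an **$H$-copy** of $\Pi$, we mean a set $A\Pi+t$ with $(A,t)\in H\times\mathbb R^n$. Two polytopes are **scissors congruent** if one can be cut into finitely many polytopes that reassemble, by isometries, into the other.

**Theorem 7.** *Let $\Pi\subset\mathbb R^n$, for $n\ge 2$, be a convex body that has a Fourier basis with point group $H$.*

*(i) $\Pi$ tiles weakly: there is a locally finite positive measure $\mu$ on the $H$-copies, with mass 1 at $\Pi$, such that $\int\mathbf 1_T\,\mu(dT)=1$ almost everywhere.*

*(ii) $\Pi$ is a polytope.*

*(iii) Every ridge $E$ can be surrounded: some point $x\in E$ has a neighborhood covered by $\Pi$ and finitely many other $H$-copies without overlaps. Near $x$, each of these is a wedge or a half-space whose bounding hyperplanes contain $E$.*

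*(iv) If $\theta_E$ denotes the dihedral angle at the ridge $E$, then*
$$\sum_E\theta_E\operatorname{vol}_{n-2}(E)\;\le\;\frac{2\pi}3\sum_E\operatorname{vol}_{n-2}(E).$$

*(v) $\Pi$ is scissors congruent to a cube.*

*Proof.* See Appendices B and C. ∎

**Example 8.** None of the following has a Fourier basis, for any point group: a ball, by (ii); the regular pentagon, by (iii); a convex polygon with seven or more sides, by (iv); and the regular tetrahedron, by (v) and Dehn's theorem. The regular hexagon attains equality in (iv).

## 5 Tilings without bases: A pentagon

Fact 2 assumes that the tiling is generated by a group. That assumption cannot be dropped either. We use one of the pentagons discovered by Kershner.

**Fact 9** ([9, type 7]). *Let a convex pentagon $ABCDE$ have angles $\alpha,\beta,\gamma,\delta,\varepsilon$. If $|EA|=|AB|=|BC|=|CD|$ and $2\beta+\gamma=2\delta+\alpha=2\pi$, it tiles the plane.*

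**Theorem 10.** *For every $n\ge2$, some convex polytope tiles $\mathbb R^n$ but has no Fourier basis, for any point group.*

*Proof.* 1° *Choice of the pentagon.* In Fact 9, we have $\alpha=2\pi-2\delta$, $\gamma=2\pi-2\beta$ and $\varepsilon=\beta+\delta-\pi$. The polygon closes if the two expressions for the height of $B$ above $DE$ agree, that is, if $\sin\varepsilon-\sin(\varepsilon+\alpha)=\sin\delta-\sin(\delta+\gamma)$. This simplifies to
$$\tan\delta=-\frac{\sin\beta\cos\beta}{\cos\beta+\sin^2\beta}.$$
It defines $\delta\in(\pi/2,\pi)$ as an analytic function of $\beta\in(\beta_0,\pi)$, where $\cos\beta_0=(1-\sqrt5)/2$. The function is not affine: it agrees with $\beta$ to first order at $\pi$, but tends to $\pi/2\ne\beta_0$ at $\beta_0$.

All $\beta$ near $144.6^\circ$ give convex pentagons (nearly equilateral ones, with $\delta\approx135.4^\circ$). For all but countably many of them, $\beta$, $\delta$ and $\pi$ are linearly independent over $\mathbb Q$. Let $\Pi$ be the product of such a pentagon with $[0,1]^{n-2}$. Then $\Pi$ tiles. Suppose it has a Fourier basis with point group $H$.

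2° *Surrounding two ridges.* The angles around a ridge in Theorem 7(iii) satisfy
$$n_\alpha\alpha+n_\beta\beta+n_\gamma\gamma+n_\delta\delta+n_\varepsilon\varepsilon+k\pi/2=2\pi$$
with non-negative integer coefficients. By linear independence,
$$n_\beta+n_\varepsilon=2n_\gamma,\qquad n_\delta+n_\varepsilon=2n_\alpha,\qquad n_\beta+n_\delta+n_\varepsilon+k/2=2.$$
The numbers $n_\beta,n_\delta,n_\varepsilon$ have the same parity and sum to at most 2, so they are even. The angles around the ridge at $B$ are therefore $\beta,\beta,\gamma$, and those around the ridge at $D$ are $\delta,\delta,\alpha$.

3° *The point group is infinite.* By 2°, some element of $H$ preserves the plane of the pentagon and maps the sector at $B$ to an adjacent sector. On this plane, it is a rotation by $\pm\beta$ or the reflection in the common ray. Since $\beta/\pi$ is irrational, it is the reflection, and its axis is parallel to $AB$ or $BC$. Likewise, some element of $H$ acts as a reflection with axis parallel to $CD$ or $DE$. Up to sign and multiples of $\pi$, the angle between the two axes is $\beta$, $2\beta$, $\delta-\beta$ or $\delta-2\beta$. Their product hence has infinite order, a contradiction. ∎

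## 6 Related work and additional references

**In Fourier analysis.** Fuglede [5] conjectured that a set has an orthogonal basis of plane waves if and only if it tiles by shifts. Tao [17] disproved this using Hadamard matrices, and step 1° of Proposition 5 is a version of his construction. Zhang [18] recently gave counterexamples to both directions in the plane. No counterexample can be convex. That was shown by Iosevich, Katz and Tao [7] in the plane, by Greenfeld and Lev [6] for polytopes in $\mathbb R^3$, and by Lev and Matolcsi [11] in general. What makes a convex example possible here is that a fundamental region for the symmetries of a non-convex set can be convex.

For trivial $H$, Theorem 7 follows from [11] and from work of Lev and Liu [10]. Weak tilings, their construction from autocorrelations, and their use in proving that a body is a polytope are due to [11]. The Fourier asymptotics in Appendix C.3 are due to [10], and limits of shifted frequency sets appear in [6]. The additional ingredient we need is Lemma 15, which makes vector-valued versions of these methods applicable to $H$-waves.

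**In spectral geometry.** Bérard [2] showed that fundamental regions of crystallographic reflection groups have trigonometric Dirichlet eigenfunctions. McCartin [12] and Rowlett et al. [15] proved converses, and [15] notes the analogy with Fuglede's conjecture. These converses prescribe the boundary condition. Definition 1 prescribes none, and we have not found the resulting question in the literature.

**In geometry and coding theory.** Buzaglo and Etzion [3] proved that integer shifts of $X_p$ can tile if and only if $p+1$ is a power of 2 or 3. The distinction between two kinds of neighbors in Appendix A.3, and the triple system they define, come from their analysis. We have to allow arbitrary isometries, and give an independent proof. Theorem 7(iv) is a weighted form of the classical angle count for tilings of the plane [13].

## 7 Some open problems

**Low dimensions.** We do not know whether a Fourier basis forces a convex body to tile for $2\le n\le10$. Triangles and quadrilaterals are fundamental regions, so Theorem 7 reduces the planar case to pentagons and hexagons.

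**Small point groups.** Our example has a point group of order 22, and Fact 3 rules out order 1. Is there an example with point group $\{\pm I\}$? That case includes all bases of real sinusoids $\cos(\xi\cdot x+\theta)$.

# Appendix

Appendix A proves Proposition 6. Appendix B constructs the weak tiling in Theorem 7, and Appendix C derives the remaining parts of that theorem.

## A Proofs I: The obelisk does not tile

Fix $p\equiv5\pmod6$ and $r\ge0$, and set $n=p+r$. In this appendix, an *obelisk* is any congruent copy of $O_p\times\mathbb R^r$, and a *cross* is any congruent copy of $X_p\times\mathbb R^r$. We show that obelisks do not tile, and return to bounded sets in A.4.

### A.1 Tools: Generic points

An obelisk or a cross contains a ball of fixed radius within bounded distance of each of its points. Tilings by such sets are hence locally finite.

Each tile is described by finitely many hyperplanes: the facet hyperplanes for an obelisk, and the images of $x_j=\pm1,\pm2$ for a cross. Let $F$ be an affine subspace of dimension $n-2$. We call $x\in F$ **generic** if every such hyperplane through $x$ contains $F$. Almost every point of $F$ is generic. Near a generic point on the boundary of a tile, the tiles are wedges with edge $F$, whose angles sum to $360^\circ$. Half-spaces count as wedges of angle $180^\circ$.

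### A.2 Obelisks assemble into crosses

**Lemma 11.** *If obelisks tile $\mathbb R^n$, so do crosses.*

*Proof.* 1° *Angles.* Call the facets $x_0=\pm x_j$ *roofs*. The roof $x_0=x_1$ is
$$\{x\mid x_0=x_1\le1\text{ and }|x_k|\le x_0\text{ for }k\neq0,1\}\times\mathbb R^r.$$
Its first factor is a pyramid over a cube of dimension $p-2$. Along its ridges, a roof meets other roofs at $120^\circ$, and one facet $x_j=\pm1$ at $135^\circ$. All other dihedral angles of the obelisk are $90^\circ$.

Suppose $120a+135b+90c+180d=360$ in non-negative integers. Then $a$ is divisible by 3. If $a>0$, the only solution is $(3,0,0,0)$, and if $b>0$, it is $(0,2,1,0)$. Consequently, a generic point of a ridge of a roof never lies in the relative interior of a facet of another tile. At a generic point of a $120^\circ$ ridge, exactly three such ridges meet.

2° *Roofs match.* Let $S$ be a roof of a tile $T$. At a generic point of one of its $120^\circ$ ridges, the tile $T'$ across $S$ has a roof $S'$ in the same hyperplane, and the relative interiors of $S$ and $S'$ intersect. If $S\ne S'$, the relative boundary of one meets the relative interior of the other, and does so at some generic point. That contradicts 1°, so $S=S'$.

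3° *Neighbors are mirror images.* The symmetries of $T$ act transitively on its roofs. A symmetry of the roof displayed above preserves the apex of the pyramid. It is thus a signed permutation of $x_2,\dots,x_{p-1}$ combined with an isometry of $\mathbb R^r$, and extends to a symmetry of the obelisk. Hence $T'=\phi T$ for an isometry $\phi$ that fixes $S$ pointwise, and $\phi$ must be the reflection in $S$.

Repeated reflections in roofs produce exactly the $2p$ obelisks in (1). Each tile therefore belongs to a complete cross, which it determines, and these crosses tile. ∎

### A.3 Crosses do not tile

Assume a tiling by crosses is given. The **directions** of a cross are the $2p$ unit vectors along its arms. Its **coordinates** are those measured from its center along these directions.

Let $a,b$ be perpendicular directions of a cross $Y$, and split $\mathbb R^n=\mathbb R^2\times W$, where $a$ and $b$ are the axes of $\mathbb R^2$. The projection $Y'$ of $Y$ to $W$ is a copy of $X_{p-2}\times\mathbb R^r$, with its own core and arms. The planar slice of $Y$ at $u\in Y'$ is a shift of $X_2$ if $u$ is in the core, and a square of side 2 otherwise. All slices have the same center, which we call the **position** of $Y$.

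The wedge angles of a cross are $90^\circ$, $180^\circ$ and $270^\circ$. Suppose some tiles fill exactly three quadrants near a generic point $(q,u)$ of $\{q\}\times W$, leaving the quadrant $q+[0,\infty)^2$. That quadrant is then filled by a single cross $Y$, which has directions $a$ and $b$, and whose slice has a convex corner at $q$. Inspecting the two possible slices shows
$$(q+[0,2]^2)\times\{u'\}\subset Y\qquad\text{for all }u'\text{ near }u.\tag{2}$$
Moreover, either $Y$ has position $q+(1,1)$ and $u$ is interior to an arm of $Y'$, or $Y$ has position $q+(2,1)$ or $q+(1,2)$ and $u$ is interior to the core of $Y'$.

The **notch** $(a,b)$ of a cross $X$ is the open set where the coordinates of $X$ along $a$ and $b$ lie in $(1,3)$, and its other coordinates lie in $(-1,1)$.

**Lemma 12.** *Let $X$ be a tile with position $(0,0)$. A tile $Y$ that overlaps the notch $(a,b)$ of $X$ is of one of two kinds.*

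- *Skew: $Y=X+3a+2b$ or $Y=X+2a+3b$.*
- *Square: $Y$ has directions $a,b$ and position $(2,2)$, and the cores of $X'$ and $Y'$ do not overlap.*

*Proof.* Let $U$ be the interior of the core of $X'$, so that the notch is $(1,3)^2\times U$. For almost every $u\in U$, the point $(1,1,u)$ is generic, and $X$ fills three quadrants there. Let $Y_u$ be the tile that fills the fourth. By (2), these tiles cover the notch up to a null set, so $Y$ is one of them. Its position is $(2,2)$, $(3,2)$ or $(2,3)$.

In the first case, the cores of $X'$ and $Y'$ cannot overlap, since $X_2$ overlaps $X_2+(2,2)$.

Consider the other two cases. Each $Y_u$ contains $[2,3]^2\times Y_u'$, so distinct tiles $Y_u$ have non-overlapping projections. Almost every $u\in U$ lies either in the core of $Y'$, if $Y_u=Y$, or in the projection of a different tile $Y_u$. The arms of $Y'$ hence do not overlap $U$. Every boundary point of the core of $Y'$ lies in a closed arm, so $U$ avoids this boundary. Since $U$ is connected and meets the core of $Y'$, it is contained in that core. The two cores are congruent, and must therefore coincide. That implies $Y'=X'$, so $Y$ is a shift of $X$. ∎

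**Lemma 13.** *If $X$ and $X+3a+2b$ are tiles, so is $X+4b$.*

*Proof.* At a generic point $(2,0,u)$ with $u\in U$, the tile $X$ fills the two left quadrants, and $X+3a+2b$ fills the upper right one. The tile $Z$ in the lower right quadrant has position $(3,-1)$, $(4,-1)$ or $(3,-2)$. By (2), with $b$ reversed, $Z$ overlaps the notch $(a,-b)$ of $X$. Lemma 12 leaves only $Z=X+3a-2b$.

Now apply this conclusion to the tile $X+3a+2b$ and its neighbor $X$, with directions $-a$ and $-b$. It shows that $(X+3a+2b)-3a+2b$ is a tile. ∎

**Lemma 14.** *Crosses do not tile $\mathbb R^n$.*

*Proof.* We may assume $X=X_p\times\mathbb R^r$ is a tile. Choose $z\in(0,1)^p\times\mathbb R^r$ such that none of the points $z+b_i+b_j$ lies on a hyperplane of any tile. For $i\ne j$, let $Y_{ij}$ be the tile containing $z+b_i+b_j$. It overlaps the notch $(b_i,b_j)$ of $X$, and we call the pair $\{i,j\}$ skew or square according to Lemma 12.

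1° *Square pairs form triangles.* Let $\{i,j\}$ be square, and write $Y=Y_{ij}$ and $y=z+b_i+b_j$. The projection of $y$ is not in the core of $Y'$. Hence $Y$ has a direction $f$, perpendicular to $b_i$ and $b_j$, along which $y$ has a coordinate in $(1,2)$. All other $Y$-coordinates of $y$ lie in $(-1,1)$.

The point $y-b_j$ has $Y$-coordinate $2-z_j$ along $-b_j$, so it lies in the notch $(f,-b_j)$ of $Y$. It also equals $z+b_i$, which is interior to $X$. We can thus apply Lemma 12 with the roles of $X$ and $Y$ exchanged. The centers of $X$ and $Y$ differ along $b_i$, so $X$ is not a skew neighbor for this notch. It follows that $f$ is a direction of $X$, say $f=\pm b_k$, and that the center of $X$ has $Y$-coordinate 2 along $f$. The corresponding coordinate of $y$ is $2\pm z_k$, which forces $f=-b_k$.

We have shown that $z$ has $Y$-coordinates $z_i-2$, $z_j-2$ and $z_k-2$ along $b_i$, $b_j$ and $b_k$, and that its other $Y$-coordinates lie in $(-1,1)$. Hence $Y=Y_{ij}=Y_{ik}=Y_{jk}$, and all three pairs are square. This description also shows that $Y$ determines the triple $\{i,j,k\}$. The square pairs are therefore partitioned into triangles.

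2° *There are no skew pairs.* Each index lies in $p-1$ pairs, an even number. By 1°, it lies in an even number of skew pairs. Suppose $Y_{ij}=X+3b_i+2b_j$. Then there is a second skew pair $\{i,k\}$. Either $X+3b_i+2b_k$ is a tile, or $X+3b_k+2b_i$ is, in which case $X+4b_i$ is a tile by Lemma 13. Both $X+3b_i+2b_k$ and $X+4b_i$ share the interior point $\frac72b_i+\frac12(b_j+b_k)$ with $Y_{ij}$, which is impossible.

3° *Counting.* All $p(p-1)/2$ pairs are thus partitioned into triangles. Since $p\equiv2\pmod3$, their number is not divisible by 3. ∎

### A.4 From cylinders to polytopes

*Proof of Proposition 6.* By Lemmas 11 and 14, the set $O_p\times\mathbb R^r$ does not tile. For $r=0$, that is the first claim.

Let $r\geq1$, and suppose $O_p\times[0,L]^r$ tiles for arbitrarily large $L$. Call the image of $O_p\times\partial[0,L]^r$ the *end* of a tile. For fixed $R$, the $R$-neighborhood of an end has volume $O(L^{r-1})$, whereas a tile has volume of order $L^r$. For large $L$, these neighborhoods have density less than 1. Some ball of radius $R$ then meets no end, and we shift its center to the origin. Each tile that meets this ball agrees, within the ball, with a copy of $O_p\times\mathbb R^r$.

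Copies of $O_p\times\mathbb R^r$ thus cover arbitrarily large balls around the origin, without overlaps inside these balls. By volume, the number of copies meeting any fixed ball stays bounded as $R\to\infty$. Each of those is the image of $O_p\times\mathbb R^r$ under an isometry from a fixed compact set. A diagonal subsequence therefore converges to a tiling of $\mathbb R^n$ by $O_p\times\mathbb R^r$, a contradiction. ∎

## B Proofs II: Weak tilings

From here on, $\Pi$ is a convex body that has a Fourier basis with point group $H$. We scale $\Pi$ to volume 1.

### B.1 Unfolding the basis

Define the Hilbert space $\mathcal L:=\bigoplus_{A\in H}L_2(A\Pi)$. For $\lambda\in\mathbb R^n$ and $v\in\mathbb C^H$, it contains the vector-valued wave $u(\lambda,v):=(v_Aw_\lambda)_{A\in H}$, which has norm $|v|$.

**Lemma 15.** *$\mathcal L$ has an orthonormal basis of the form $u_m=u(\lambda_m,v_m)$. The number of indices $m$ for which $\lambda_m$ lies in a given unit ball is uniformly bounded.*

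*Proof.* Let $e_j=\sum_Ac_{jA}\,w_{\xi_j}\circ A$ be the Fourier basis, normalized in $L_2(\Pi)$. Fix $\omega\in\mathbb R^n$ with trivial stabilizer in $H$. After relabeling coefficients, we may assume that each $\xi_j$ maximizes $\xi\cdot\omega$ on its $H$-orbit. For $N\in\mathbb N$ and $R>0$, set
$$\lambda_j^N:=\xi_j-N\omega,\qquad u_j^N:=u(\lambda_j^N,c_j),\qquad J(N,R):=\{j\mid|\lambda_j^N|\le R\}.$$

1° *Orthonormality.* Expand $\langle e_j,e_k\rangle$ as a sum over pairs $A,B\in H$. The terms with $A=B$ add up to $\langle u_j^N,u_k^N\rangle$. For $j,k\in J(N,R)$, the other terms are integrals over $\Pi$ of waves whose frequencies tend to infinity with $N$. The Riemann–Lebesgue lemma gives
$$|\langle u_j^N,u_k^N\rangle-\delta_{jk}|\le\epsilon_N|c_j||c_k|\qquad\text{for }j,k\in J(N,R),$$
where $\epsilon_N\to0$ for each fixed $R$. Taking $j=k$ shows that $|c_j|\to1$, uniformly on $J(N,R)$.

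The map $u$ is Lipschitz on $\mathbb R^n\times\{|v|\le2\}$. For large $N$, the pairs $(\lambda_j^N,c_j)$ with $j\in J(N,R)$ are hence separated by a positive distance that does not depend on $R$. By a diagonal argument, these sets of pairs converge locally, along a subsequence of $N$, to a separated set of pairs $(\lambda_m,v_m)$. The vectors $u_m$ are orthonormal. Since $|v_m|=1$, separation implies the bound on unit balls.

2° *No mass escapes.* Let $g$ be smooth with compact support in the interior of $A\Pi$, regarded as an element of the summand $A$ of $\mathcal L$. Then $f_N:=(g\,w_{N\omega})\circ A$ is supported in the interior of $\Pi$. Consider the $H$-invariant polynomial
$$q_N(\xi):=N^2\prod_{B\in H}|\xi/N-B\omega|^2 .$$
By the choice of $\xi_j$, we have $|\xi_j/N-B\omega|\ge|\omega-B\omega|/2$. There are hence constants $c,C>0$, independent of $N$, such that
$$q_N(\xi_j)\ge c\,|\lambda_j^N|^2\qquad\text{and}\qquad q_N(N\omega+\eta)\le C(1+|\eta|)^{2|H|}\quad\text{for all }\eta.$$
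Write $D=\nabla/2\pi i$. The second bound and Plancherel's identity show that $\|q_N(D)f_N\|$ is bounded in $N$. Invariance of $q_N$ implies $q_N(D)e_j=q_N(\xi_j)e_j$. Integration by parts and Parseval's identity now give
$$c^2\sum_j|\lambda_j^N|^4\,|\langle f_N,e_j\rangle|^2\;\le\;\sum_j|\langle q_N(D)f_N,e_j\rangle|^2=\|q_N(D)f_N\|^2 .$$
For a constant $C_g$ independent of $N$ and $R$, it follows that
$$\sum_{j\in J(N,R)}|\langle f_N,e_j\rangle|^2\;\ge\;\|g\|^2-C_gR^{-4}.$$

3° *Completeness.* As in 1°, the difference $\langle f_N,e_j\rangle-\langle g,u_j^N\rangle$ tends to zero uniformly on $J(N,R)$, a set of bounded size. Letting $N\to\infty$ and then $R\to\infty$ yields $\sum_m|\langle g,u_m\rangle|^2\ge\|g\|^2$. Thus $g$ is in the closed span of the $u_m$. Such functions $g$ span a dense subspace of $\mathcal L$. ∎

Choose a smooth $g$ of norm 1 whose support is small enough that a shift of it fits in every $A\Pi$. Then $\kappa:=|\hat g|^2$ is a rapidly decaying probability density. Parseval's identity, applied to that shift of $g\,w_t$ in the summand $A$, reads
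$$\sum_m|v_{mA}|^2\,\kappa(\lambda_m-t)=1\qquad\text{for all }A\in H\text{ and }t\in\mathbb R^n.\tag{3}$$
Integrate (3) against $R^{-n}\psi(t/R)$, for a compactly supported $C^1$ function $\psi$. Replacing $\psi(t/R)$ by $\psi(\lambda_m/R)$ in each term causes a total error $O(1/R)$, by the bound on unit balls. Therefore
$$R^{-n}\sum_m|v_{mA}|^2\,\psi(\lambda_m/R)\;\longrightarrow\;\int\psi\qquad\text{as }R\to\infty.\tag{4}$$
By approximation from above and below, (4) holds for all Riemann integrable $\psi$ of compact support.

### B.2 Construction of the measure

The next lemma contains Theorem 7(i) as the case $A=I$.

**Lemma 16.** *There are locally finite positive measures $\mu_{AB}$ on $\mathbb R^n$, for $A,B\in H$, such that*
$$\sum_B\mu_{AB}*\mathbf 1_{B\Pi}=1\ \text{ a.e.},\qquad\mu_{AA}(\{0\})=1,\qquad\mu_{BA}(-S)=\mu_{AB}(S)\ \text{ for Borel sets }S.$$

*Proof.* Let $I_R$ be the set of indices with $\lambda_m\in[-R/2,R/2]^n$, and define
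$$s_{AB}^R:=\sum_{m\in I_R}v_{mA}\overline{v_{mB}}\,w_{\lambda_m}\qquad\text{and}\qquad\mu_{AB}^R(dx):=R^{-n}|s_{AB}^R(x)|^2dx.$$
These measures have the third property, since $s^R_{BA}(-x)=\overline{s^R_{AB}(x)}$.

For fixed $x$, the function $y\mapsto\overline{s_{AB}^R(x-y)}$ is the component $B$ of $\sum_{m\in I_R}\overline{v_{mA}w_{\lambda_m}(x)}\,u_m$. Orthonormality and (4) give
$$\sum_B(\mu_{AB}^R*\mathbf 1_{B\Pi})(x)=R^{-n}\sum_{m\in I_R}|v_{mA}|^2\longrightarrow1.$$
The measures are thus uniformly bounded on compact sets. Along a subsequence, they converge vaguely to measures $\mu_{AB}$ with the first and third property.

By (4), the functions $R^{-n}s_{AA}^R(x/R)$ converge boundedly to $\sigma(x):=\int_{[-1/2,1/2]^n}w_x$. For each $M>0$, we hence have
$$\mu_{AA}^R\{|x|\le M/R\}\longrightarrow\int_{|x|\le M}|\sigma|^2.$$
The right-hand side tends to 1 as $M\to\infty$, by Plancherel's identity. So $\mu_{AA}(\{0\})\ge1$, and the first property forces equality. ∎

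## C Proofs III: Geometric consequences

Let $\mu_A$ be the measure on $H$-copies that assigns weight $\mu_{AB}(dt)$ to $B\Pi+t$. Let $\mu_A'$ be what remains after removing the unit mass at $A\Pi$. Then $\int\mathbf 1_T\,\mu'_A(dT)$ is almost everywhere the indicator of the complement of $A\Pi$. In particular, $\mu_A'$-almost no copy overlaps $A\Pi$.

### C.1 The body is a polytope

*Proof of Theorem 7(ii).* Each $x\in\partial\Pi$ is a limit of points covered by $\mu'_I$ with total weight 1. Since copies are closed and $\mu_I'$ is locally finite, the copies containing $x$ have weight at least 1.

Call $x$ smooth if $\Pi$ has only one supporting hyperplane at $x$. A copy that does not overlap $\Pi$ is separated from it by a hyperplane. It hence cannot contain two smooth points with different supporting hyperplanes. The number of supporting hyperplanes at smooth points is therefore at most the weight of all copies that meet $\Pi$, which is finite. Smooth points are dense in $\partial\Pi$, so finitely many supporting hyperplanes cover $\partial\Pi$, and $\Pi$ is a polytope. ∎

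### C.2 Angles around ridges

*Proof of Theorem 7(iii) and (iv).* Let $E$ be a ridge of $A\Pi$. By Fubini's theorem, almost every $x\in E$ has the following property: for $\mu_A$-almost every copy containing $x$, all its facet hyperplanes through $x$ contain $E$. Near such an $x$, the copies are wedges and half-spaces. We regard them as arcs on the unit circle perpendicular to $E$.

Magnifying the identity $\int\mathbf 1_T\,\mu_A(dT)=1$ around $x$ shows, by dominated convergence, that the arcs cover the circle with weight 1 almost everywhere. Only finitely many different arcs occur, since $H$ is finite. The arc of $A\Pi$ has weight 1, and no other arc of positive weight enters it.

1° *Surrounding a ridge.* At each point of the circle, the arcs ending there have the same total weight as those beginning there. Starting from the end of the arc of $A\Pi$, we can hence append arcs of positive weight one after another. None enters the arc of $A\Pi$, so the chain closes exactly at its beginning. That proves (iii).

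2° *A local count.* Let $d(x)$ be the weight of the copies that are proper wedges at $x$, including $A\Pi$, and $s(x)$ the weight of those that are half-spaces. Consider two points just outside the two ends of the arc of $A\Pi$. The complement of that arc is longer than $\pi$, so no arc of positive weight contains both points. Each is covered with weight 1, whence
$$d(x)+s(x)\ge3.$$

3° *Averaging.* For ridges $E$ of $A\Pi$ and $E'$ of $B\Pi$, set
$$m(E,E'):=\int\operatorname{vol}_{n-2}\bigl(E\cap(E'+t)\bigr)\,\mu_{AB}(dt).$$
Lemma 16 implies $m(E,E')=m(E',E)$. In the following sums, ridges range over all the polytopes $B\Pi$, for $B\in H$. Counting the wedges at $E$, first without and then with their angles, gives
$$\int_Ed=\sum_{E'}m(E,E')\qquad\text{and}\qquad\int_E(2\pi-\pi s)=\sum_{E'}m(E,E')\,\theta_{E'}.$$
Sum the second identity over $E$. Symmetry of $m$, step 2° and $\theta_E<\pi$ show
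$$\sum_E\int_E(2\pi-\pi s)=\sum_E\theta_E\int_Ed\;\ge\;\sum_E\int_E(3\theta_E-\pi s).$$
The terms involving $s$ are finite and cancel, which leaves (iv). ∎

### C.3 Scissors congruence

Fix an orthonormal basis $b_1,\dots,b_n$ and an integer $1\le r<n$. Let $V_k$ be the span of $b_1,\dots,b_k$. For a convex polytope $F$ of dimension $k\ge r$, set $h(F):=0$ unless $F$ is parallel to $V_k$. If it is parallel, define
$$h(F):=\operatorname{vol}_r(F)\quad\text{for }k=r,\qquad h(F):=\sum_{F'}(b_k\cdot\nu_{F'})\,h(F')\quad\text{for }k>r.$$
Here $F'$ runs through the facets of $F$, with outer unit normals $\nu_{F'}$. On $n$-dimensional polytopes, the functions $h$ obtained in this way are the **Hadwiger functionals**. They are extended to disjoint unions by addition.

**Fact 17** ([8, 16], see also [4]). *(i) A disjoint union of polytopes on which all Hadwiger functionals vanish is scissors congruent to a cube. (ii) If $k$ disjoint copies of one Euclidean polytope are scissors congruent to $k$ disjoint copies of another, the two polytopes are scissors congruent.*

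Part (ii) combines torsion-freeness of the Euclidean scissors congruence group with Zylev's cancellation theorem.

*Proof of Theorem 7(v).* By Fact 17, it suffices to show that $S:=\sum_Ah(A\Pi)$ vanishes for every Hadwiger functional. Suppose not. Reversing $b_n$ if necessary, we may assume $S>0$. We use coordinates with respect to $b_1,\dots,b_n$.

1° *Choice of frequencies.* Set $\eta_m:=\sum_A|v_{mA}|^2h(A\Pi)$. These numbers are bounded, and (3) gives
$$\sum_m\eta_m\,\kappa(\lambda_m-t)=S\qquad\text{and}\qquad\sum_m\kappa(\lambda_m-t)=|H|.$$
The tails of both sums are small uniformly in $t$. There is hence a radius $\rho$ such that every ball of radius $\rho$ contains some $\lambda_m$ with $\eta_m\ge S/(2|H|)$.

Choose such indices $m(l)$ for balls centered at $(0,\dots,0,s_l,s_l^2,\dots,s_l^{n-r})$, where $s_l>0$ and $s_{l+1}/s_l\to\infty$. Pass to a subsequence along which the following converge: the vectors $v_{m(l)}$, the first $r$ coordinates of $\lambda_{m(l)}$, and the values of $w_{\lambda_{m(l)}}$ at all vertices of all $A\Pi$. As $l\to\infty$, the differences $\zeta:=\lambda_{m(l+1)}-\lambda_{m(l)}$ then satisfy
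$$\zeta_k\to0\ \text{ for }k\le r,\qquad\zeta_k\sim s_{l+1}^{\,k-r}\ \text{ for }k>r,\qquad w_\zeta\to1\ \text{ at all vertices.}$$

2° *Asymptotics.* For a face $F$ of some $A\Pi$, of dimension $k\ge r$, define
$$\Phi(F):=\prod_{r<j\le k}(2\pi i\zeta_j)\int_Fw_\zeta.$$
We show $\Phi(F)\to h(F)$ by induction on $k$. For every vector $b$ parallel to $F$, the divergence theorem gives
$$2\pi i\,(\zeta\cdot b)\int_Fw_\zeta=\sum_{F'}(b\cdot\nu_{F'})\int_{F'}w_\zeta.\tag{5}$$

If $F$ is not parallel to $V_k$, choose $b\notin V_k$. Then $|\zeta\cdot b|\ge c\,\zeta_{k+1}$ for some $c>0$ and all large $l$. By (5), $\Phi(F)$ is $O(1/\zeta_{r+1})$ if $k=r$, and by induction it is $O(\zeta_k/\zeta_{k+1})$ if $k>r$. In both cases it tends to zero.

Suppose $F$ is parallel to $V_k$. If $k=r$, then $w_\zeta\to1$ uniformly on $F$, so $\Phi(F)\to\operatorname{vol}_r(F)$. If $k>r$, identity (5) with $b=b_k$ shows that $\Phi$ obeys the recursion defining $h$.

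3° *Orthogonality.* Since $u_{m(l+1)}$ and $u_{m(l)}$ are orthogonal for large $l$,
$$0=\sum_Av_{m(l+1)A}\,\overline{v_{m(l)A}}\;\Phi(A\Pi)\;\longrightarrow\;\lim_l\eta_{m(l)}\;\ge\;\frac{S}{2|H|}\;>\;0.$$
This contradiction shows $S=0$. ∎
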